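# Subspace Consensus on Random Matrix-Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how subspace consensus emerges in large Erdős–Rényi networks whose edges carry independent positive semi-definite matrix weights with a fixed, arbitrary law. No common basis, genericity, or rank condition is imposed on the weights. At constant mean degree $c$, the steady state is governed by a fixed-point equation for a random subspace. For every $c$, a variational principle selects one solution $U$ and gives the limiting normalized nullity of the Laplacian. Except at the at most countably many $c$ where this solution jumps, the space of steady-state differences between two agents converges in law to the sum of two independent copies of $U$. For the same $c$, and for all subspaces $\mathbb V$ simultaneously, the largest group agreeing on $\mathbb V$ contains a limiting fraction $\mathbb P(U\perp\mathbb V)$ of the agents, and every other group is sublinear. Finally, for any edge probability, with probability tending to one the whole network agrees on $\mathbb V$ if and only if $\mathbb V$ lies in the row space of every agent's degree matrix. This gives an explicit sharp threshold.

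**Index Terms**—Matrix-weighted networks, subspace consensus, random graphs, giant cluster, phase transition.

## I. Introduction

Consensus protocols allow a group of agents to reach agreement through local interactions [1], [2]. With positive scalar weights on an undirected graph, two agents agree for all initial states exactly when they belong to the same component. The theory of Erdős and Rényi [3] therefore describes how agreement emerges as links are added at random. A giant agreeing group appears at mean degree one, and the whole network agrees once isolated agents disappear.

When agents have vector states, a link may act on only some directions. Such links are modeled by positive semi-definite matrix weights, which occur in bearing-based formations and coupled oscillators [4]–[6]. Pan, Chen, Gong, and Shao [7] introduced *subspace consensus*, in which agents need only agree on a subspace $\mathbb V$. They characterized it by spanning trees of a limiting constraint network, assuming that all edge null spaces are spanned by subsets of one basis. In that basis, the steady-state equations split into scalar problems. Other path-based conditions appear in [4], [8].

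However, to our knowledge, there is no Erdős–Rényi theory for general matrix weights. Generic direction constraints reduce to counting conditions on subgraphs [9], and related rigidity transitions in random graphs are understood [10]–[12]. These counts do not apply when weights repeat or satisfy linear relations. Rank formulas for sparse random matrices [13], [14] concern scalar entries without the block dependencies present here. For sparse random block matrices, spectral moments have been computed [15]. None of these results identifies which agents agree, and on which subspaces, under a general weight law.

The construction in [7] adds null spaces along paths and intersects the results across paths. We show that the same two operations describe a random network with arbitrary weights, provided that they are applied recursively and the correct fixed point is selected.

*Contribution Statement:* Fix the dimension $d$ and any law of the weights, and let the number of agents $n$ tend to infinity.

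1. For every limiting mean degree $c$, we give a variational formula for the normalized nullity of the Laplacian (Theorem 1).
2. For every $c$ outside an at most countable set of jump points, we determine the law of the steady-state difference space and the size of the giant cluster for every subspace (Theorem 2). This is the main result. Giant clusters appear along a nested family of subspaces, and they can appear discontinuously.
3. For every edge probability, we show that a condition on single agents is, with high probability, necessary and sufficient for subspace consensus. We also find its sharp threshold (Theorem 3).

Sections II and III give the preliminaries and formulate the problem. Section IV contains the results and proofs, and Section V concludes.

## II. Notation and Preliminaries

### A. Notations

Write $\underline n=\{1,\dots,n\}$. The null space, row space, and range of a matrix $M$ are $\mathbf{null}(M)$, $\mathbf{row}(M)$, and $\mathbf{range}(M)$. For a subspace $X$, its image and preimage are $MX$ and $M^{-1}X$. An empty intersection of subspaces is $\mathbb R^d$. The Frobenius norm is $\|\cdot\|_F$, and $\mathrm{Po}(c)$ is the Poisson law with mean $c$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

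### B. Matrix-Weighted Networks

A matrix-weighted network is an undirected graph with a nonzero $d\times d$ weight $A_{ij}=A_{ji}\succeq0$ on each edge. Let $\mathcal N_i$ be the neighbor set of $i$, and let $\deg i=|\mathcal N_i|$. The Laplacian $L$ has diagonal blocks $D_i=\sum_{j\in\mathcal N_i}A_{ij}$ and blocks $-A_{ij}$ on edges.

Put $N_{ij}=\mathbf{null}(A_{ij})$, and let $P_{ij}$ be the orthogonal projection onto $\mathbf{row}(A_{ij})$. An *equilibrium* of a finite or infinite network is a family $x=(x_i)$ with $x_i-x_j\in N_{ij}$ on every edge.

### C. Random Networks

Fix a Borel probability law $\mu$ on the nonzero positive semi-definite $d\times d$ matrices. In $\mathcal G=\mathcal G(n,p,\mu)$, each pair from $\underline n$ is an edge independently with probability $p$, and the edges receive independent weights with law $\mu$.

Let $\mathcal T_c$ be the Galton–Watson tree with root $o$, offspring law $\mathrm{Po}(c)$, and independent weights with law $\mu$. We use two standard facts.

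*Local convergence* [16]. Suppose that $np\to c$, and fix $r$ and $k$. The radius-$r$ neighborhoods of $k$ given agents converge jointly, in total variation, to independent copies of the radius-$r$ neighborhood of $o$. This includes the weights and any independent, identically distributed node labels, because their conditional laws are the same in both models.

*Mass transport* [17]. A random rooted network, possibly with extra marks, is *unimodular* if
$$\mathbb E\sum_j g(o,j)=\mathbb E\sum_j g(j,o)$$
for every nonnegative, isomorphism-invariant Borel function $g$ of the network and two nodes. It suffices to check functions supported on adjacent pairs [17, Proposition 2.2]. On $\mathcal T_c$, the Poisson law gives
$$\mathbb E\sum_{j\in\mathcal N_o}g(o,j)=c\,\mathbb E\,g(o,o'),\tag{1}$$
where the right side refers to two independent copies of $\mathcal T_c$ whose roots are joined by an edge with weight law $\mu$. This description is symmetric, so $\mathcal T_c$ is unimodular.

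For a function of undirected edges, write $\mathbb E'g_e=\frac12\mathbb E\sum_{j\in\mathcal N_o}g_{oj}$.

## III. Motivation and Problem Formulation

The agents follow the protocol
$$\dot x_i=\sum_{j\in\mathcal N_i}A_{ij}(x_j-x_i),\qquad\text{that is,}\qquad \dot x=-Lx.\tag{2}$$

**Lemma 1** ([4], [7]). *On a finite network, $\mathbf{null}(L)$ is the space of equilibria. The solution of (2) converges to the orthogonal projection $x^*$ of $x(0)$ onto this space.*

**Definition 1.** The *difference space* of agents $i$ and $j$ is
$$\Delta_{ij}=\{x_i-x_j: x\in\mathbf{null}(L)\}.$$
For a subspace $\mathbb V\subseteq\mathbb R^d$, the condition $\Delta_{ij}\perp\mathbb V$ defines an equivalence relation. Its classes are the *$\mathbb V$-clusters*. Let $\Gamma_1(\mathbb V)\ge\Gamma_2(\mathbb V)$ be the two largest cluster sizes, with $\Gamma_2=0$ if there is only one cluster.

By Lemma 1, two agents share a $\mathbb V$-cluster exactly when their projections onto $\mathbb V$ asymptotically agree for every initial state. Subspace consensus on $\mathbb V$, as defined in [7], means that $\Gamma_1(\mathbb V)=n$.

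**Example 1.** Let $d=2$ and $p=c/n$, and choose each null space uniformly from three distinct lines. There are three natural guesses for the appearance of a giant $\mathbb R^2$-cluster. The edges that detect a displacement along a given null line percolate at $c=3/2$. The edges of a single type percolate at $c=3$. The number of constraints reaches the number of unknowns at $c=4$. Example 2 will show that the transition is at $c\approx2.893$ and is discontinuous.

**Remark 1.** The limiting constraint network does not settle such questions outside the common-basis case. If the null spaces are uniformly random lines in $\mathbb R^2$, then those along any path with at least two edges span the plane. The iteration of [7] therefore changes no edge, and for $n\ge3$ it certifies consensus on no nonzero subspace. Nevertheless, Theorem 3 gives full consensus w.h.p. for $p=\gamma\log n/n$ with $\gamma>1$.

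This leads to three questions. How many degrees of freedom remain in the steady state? How large are the $\mathbb V$-clusters? When does one of them contain every agent?

## IV. Main Results

We first treat the regime $np\to c\in(0,\infty)$. If each neighbor $k$ of an agent can move only in a subspace $X_k$, then the agent can move only in $\bigcap_k(X_k+N_k)$, where $N_k$ is the null space of the connecting edge. This suggests an equation for a law $\pi$ on subspaces of $\mathbb R^d$:
$$X\ \overset{\text{law}}{=}\ \bigcap_{k=1}^{\xi}\bigl(X_k+\mathbf{null}(A_k)\bigr).\tag{3}$$
Here $X,X_k\sim\pi$, $A_k\sim\mu$, and $\xi\sim\mathrm{Po}(c)$, all independent. The point mass at $\mathbb R^d$ always solves (3), and there may be other solutions. We compare them using
$$\Phi_c(\pi)=\mathbb E\dim X-\frac c2\,\mathbb E\dim(AX\cap AX'),\tag{4}$$
where $X,X'\sim\pi$ and $A\sim\mu$ are independent.

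The relevant solution comes from square-summable equilibria. On a locally finite network, orient the edges arbitrarily and define
$$(Bx)_{ij}=\frac{P_{ij}(x_i-x_j)}{\sqrt{\deg i+\deg j}},\qquad S=I-B^*B.$$
Since
$$\frac{\|x_i-x_j\|^2}{\deg i+\deg j}\le\frac{\|x_i\|^2}{\deg i}+\frac{\|x_j\|^2}{\deg j},$$
the operator $B$ is a contraction on $\ell^2$. Thus $S^r$ decreases strongly to the orthogonal projection $\Pi$ onto the square-summable equilibria. The block $(S^r)_{ii}$ depends only on the radius-$(r+1)$ neighborhood of $i$.

**Definition 2.** On $\mathcal T_c$, the *free subspace* of node $i$ is
$$U_i=\{x_i: x\text{ is a square-summable equilibrium}\}=\mathbf{range}(\Pi_{ii}).$$
Let $\pi_c$ be the law of $U_o$, and put $\nu(c)=\mathbb E\operatorname{tr}\Pi_{oo}$. Let $\lambda>0$ be the smallest positive eigenvalue of $\Pi_{oo}$, with $\lambda=1$ if $\Pi_{oo}=0$.

An *assignment* is a family $X=(X_i)$ of subspaces indexed by nodes. For an edge $e=(i,j)$, put $X_e=P_e(X_i+X_j)$. On a finite network, let $E_X$ be the space of equilibria with $x_i\in X_i$ for all $i$. Counting unknowns and equations gives
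$$\dim E_X\ge\sum_i\dim X_i-\sum_e\dim X_e.\tag{5}$$
A random assignment on $\mathcal T_c$ is *invariant* if the tree marked with it is unimodular. For such an assignment, define
$$f(X)=\mathbb E\dim X_o-\mathbb E'\dim X_e.$$

This count is a version of Friedman's excess for sheaves on graphs [18]. The next lemma shows that the free subspaces maximize it. Its first assertion is a matrix analogue of Salez's formula for spectral atoms of unimodular trees [19].

**Lemma 2.** *One has $f(U)=\nu(c)$. Every invariant assignment $X$ satisfies*
$$\nu(c)-f(X)\ \ge\ \mathbb E\bigl[\lambda\,\mathbf 1\{U_o\not\subseteq X_o\}\bigr].\tag{6}$$

*Proof.* Restrict $B$ to an operator $B_X:\bigoplus_iX_i\to\bigoplus_eX_e$ between Hilbert sums. Let $\Pi^X$ and $R$ be the projections onto the kernels of $B_X$ and $B_X^*$. Let $J$ be the partial isometry in the polar decomposition of $B_X$. Taking traces of diagonal blocks of $J^*J$ and $JJ^*$ gives
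$$\sum_e\|J_{ei}\|_F^2=\dim X_i-\operatorname{tr}\Pi^X_{ii},\qquad \sum_i\|J_{ei}\|_F^2=\dim X_e-\operatorname{tr}R_{ee}.$$
These quantities do not depend on the orientation. Send mass $\frac12\|J_{ei}\|_F^2$ from $i$ to each endpoint of $e$. Mass transport yields
$$\mathbb E\operatorname{tr}\Pi^X_{oo}=f(X)+\mathbb E'\operatorname{tr}R_{ee}.\tag{7}$$

Hence $\nu(c)-f(X)\ge\mathbb E\operatorname{tr}(\Pi-\Pi^X)_{oo}$, and $\Pi-\Pi^X\succeq0$. The range of $\Pi^X_{oo}$ lies in $U_o\cap X_o$. If $U_o\not\subseteq X_o$, some unit vector $u\in U_o$ therefore satisfies $\Pi^X_{oo}u=0$. In that case,
$$\operatorname{tr}(\Pi-\Pi^X)_{oo}\ge u^\top\Pi_{oo}u\ge\lambda.$$
This proves (6).

Now take $X=U$, so that $\Pi^U=\Pi$. By (7), it remains to show that $R=0$. Let $B_U^*y=0$. For an edge $e$ oriented from $i$ to $j$, set
$$z_{ij}=-z_{ji}=y_e/\sqrt{\deg i+\deg j}.$$
Then $z_{ij}\in U_e\subseteq N_{ij}^\perp$ and $\sum_{j\in\mathcal N_i}z_{ij}\perp U_i$.

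For a square-summable equilibrium $x$, define $\varphi_{ij}=z_{ij}^\top x_i$. Since $x_i-x_j\in N_{ij}$, we have $\varphi_{ij}=-\varphi_{ji}$. Since $x_i\in U_i$, we have $\sum_j\varphi_{ij}=0$. Thus $\varphi$ is a flow without sources, and Cauchy–Schwarz gives
$$\sum_i\sum_{j\in\mathcal N_i}|\varphi_{ij}|\le\sqrt2\,\|y\|\,\|x\|<\infty.$$
On a tree, the flow through an edge equals the total flow through the edges $r$ steps beyond it. That total tends to zero, so $\varphi=0$.

As $x$ was arbitrary, $z_{ij}\perp U_i+U_j$. Since $P_ez_{ij}=z_{ij}$, it follows that $z_{ij}\perp U_e$. Hence $y=0$. ∎

To transfer the free subspaces to a finite network, approximating them in angle is not enough, because an arbitrarily small error can change the dimensions in (5). We need to recover them exactly at most nodes.

Give each node an infinite sequence of independent uniform labels. A *local rule* assigns a subspace to each node as an isomorphism-invariant Borel function of a fixed-radius neighborhood, using its weights and a fixed finite number of labels per node. Local rules for undirected edges are defined in the same way. Local rules give invariant assignments on $\mathcal T_c$.

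**Lemma 3.** *For every $\eta>0$, there is a local rule $W$ on $\mathcal T_c$ such that*
$$\mathbb P(W_o\ne U_o)\le\eta\qquad\text{and}\qquad f(W)\ge\nu(c)-\eta.$$

We call such a rule *$\eta$-accurate*. The proof adapts the exchange argument by which morphisms preserve Harder–Narasimhan filtrations [20].

*Proof.* For $s\in[0,1]$, define
$$\psi(s)=\sup_W\mathbb E\bigl[\dim(W_o\cap U_o)-s\dim W_o\bigr],$$
$$\chi(s)=\sup_Z\mathbb E'\bigl[\dim(Z_e\cap U_e)-s\dim Z_e\bigr].$$
The suprema range over local node rules and local edge rules, respectively. Then $\psi(0)=\mathbb E\dim U_o$, $\chi(0)=\mathbb E'\dim U_e$, and $\psi(1)=\chi(1)=0$.

Fix an integer $q$ and put $\varepsilon=q^{-2}$. For $l=0,\dots,q$, choose rules $W^l$ and $Z^l$ within $\varepsilon$ of these suprema at $s=l/q$. In this proof, $o(1)$ refers to $q\to\infty$.

*Step 1: average dimensions.* Let $w_l=\mathbb E\dim W^l_o$. Testing each rule at the neighboring value of $s$ gives
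$$\frac{w_l}q-\varepsilon\le\psi\Bigl(\frac{l-1}q\Bigr)-\psi\Bigl(\frac lq\Bigr)\le\frac{w_{l-1}}q+\varepsilon.$$
Sum over $l$ and argue in the same way for $\chi$. Since dimensions are bounded,
$$\frac1q\sum_{l=1}^q w_l=\mathbb E\dim U_o+o(1),\qquad \frac1q\sum_{l=1}^q\mathbb E'\dim Z_e^{l-1}=\mathbb E'\dim U_e+o(1).\tag{8}$$

*Step 2: an exchange.* Fix $l\ge1$, and write $W=W^l$ and $Z=Z^{l-1}$. For an ordered adjacent pair $(i,j)$ with edge $e$, consider the replacements
$$\widetilde W_i=W_i\cap P_e^{-1}Z_e,\qquad \widetilde Z_e=Z_e+P_eW_i.$$
They change the dimensions by the same amount,
$$k_{ij}=\dim W_i-\dim\widetilde W_i=\dim\widetilde Z_e-\dim Z_e.$$
Because $P_eU_i\subseteq U_e$, the map $P_e$ induces an injection
$$\frac{W_i\cap U_i}{\widetilde W_i\cap U_i}\longrightarrow\frac{\widetilde Z_e\cap U_e}{Z_e\cap U_e}.$$
The replacements therefore increase the sum of the node term and the edge term by at least $k_{ij}/q$.

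Using fresh labels, let every node toss a fair coin and, if it has neighbors, pick one uniformly. Make the replacements for $(i,j)$ when $i$ picks $j$, $i$ has heads, and $j$ has tails. This has conditional probability $1/(4\deg i)$. Each node and each edge is changed at most once, and the new rules are local.

Put $K=\sum_{j\in\mathcal N_o}k_{oj}$, and interpret $0/0$ as zero. By mass transport and near-optimality of the original rules,
$$\frac1{4q}\,\mathbb E\frac{K}{\deg o}\le2\varepsilon.$$
Since $K\le d\deg o$, Cauchy–Schwarz gives $(\mathbb EK)^2\le8d(c+c^2)/q$. Also,
$$\dim P_e(W_i+W_j)\le\dim Z_e+k_{ij}+k_{ji}.$$
Consequently, uniformly in $l$,
$$f(W^l)\ge w_l-\mathbb E'\dim Z_e^{l-1}-o(1).\tag{9}$$

*Step 3: exact recovery.* By (8), (9), and $f(U)=\nu(c)$, the nonnegative numbers $\nu(c)-f(W^l)$ have average $o(1)$. Since $\lambda>0$ almost surely, (6) shows that $\mathbb P(U_o\not\subseteq W^l_o)$ has average $o(1)$.

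Strict inclusion increases dimension by at least one. The first part of (8) therefore shows that $\mathbb P(U_o\ne W_o^l)$ also has average $o(1)$. For large $q$, some $l$ satisfies both requirements. ∎

We apply a local rule to a finite network wherever the relevant neighborhood is a tree, and assign $\{0\}$ elsewhere.

**Theorem 1.** *For every weight law $\mu$ and every $c>0$, the law $\pi_c$ solves (3), and*
$$\nu(c)=\Phi_c(\pi_c)=\max\{\Phi_c(\pi):\pi\text{ solves (3)}\}.$$
*Among the maximizers, $\pi_c$ is the unique one with smallest mean dimension. If $np\to c$, then*
$$n^{-1}\dim\mathbf{null}(L)\longrightarrow\nu(c)$$
*in probability and in expectation.*

*Proof.* Let $\pi$ solve (3). Place independent subspaces with law $\pi$ at depth $r$ of $\mathcal T_c$, and propagate them toward the root by
$$X_{i\to j}=\bigcap_{k\in\mathcal N_i\setminus\{j\}}(X_{k\to i}+N_{ik}).\tag{10}$$
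By (3), the joint laws of the truncated tree and these subspaces are consistent in $r$. They thus define a marked infinite tree. Use (10) to define the subspaces directed away from the root as well, and set
$$X_i=\bigcap_{k\in\mathcal N_i}(X_{k\to i}+N_{ik}).$$

The subtrees of the root's children are independent copies of the tree with its rootward marks. Hence (1) holds with these marks. Seen from the distinguished edge, all other marks are determined symmetrically by (10). The assignment $X$ is therefore invariant.

For $e=(i,j)$, we have $X_i=X_{i\to j}\cap(X_{j\to i}+N_e)$. It follows that
$$P_eX_i=P_eX_{i\to j}\cap P_eX_{j\to i}=P_eX_j.$$
Since $A_e=A_eP_e$ and $A_e$ is injective on its row space, (1) gives $f(X)=\Phi_c(\pi)$. Lemma 2 now yields $\Phi_c(\pi)\le\nu(c)$, with equality only if $U_o\subseteq X_o$ almost surely.

Next, let $U_{i\to j}$ be the free subspace of $i$ after deleting the edge $(i,j)$. Square-summable equilibria can be chosen separately on the finitely many branches at a node. Thus these subspaces satisfy (10), and $U_i=\bigcap_k(U_{k\to i}+N_{ik})$. It follows that $\pi_c$ solves (3), and the same calculation gives $\Phi_c(\pi_c)=f(U)=\nu(c)$. The inclusion $U_o\subseteq X_o$ for every maximizer proves the uniqueness assertion.

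On the finite network, $\dim\mathbf{null}(L)\le\operatorname{tr}S^r$. Local convergence gives
$$\limsup_n n^{-1}\mathbb E\dim\mathbf{null}(L)\le\mathbb E\operatorname{tr}(S^r)_{oo},$$
and the right side decreases to $\nu(c)$. For an $\eta$-accurate rule $W$, inequality (5), local convergence, and uniform integrability of the degrees give
$$\liminf_n n^{-1}\mathbb E\dim E_W\ge f(W)\ge\nu(c)-\eta.\tag{11}$$
Since $E_W\subseteq\mathbf{null}(L)$, the expectations converge.

Resampling one pair changes the nullity by at most $d$, and changes it with probability at most $2p$. The Efron–Stein inequality bounds its variance by $O(n)$, which proves convergence in probability. ∎

**Remark 2.** The upper bound on the nullity is the usual spectral argument [13]. The lower bound is a statement of Lück approximation type [21], [22]. The classical proof of such statements uses integrality of the entries. Lemma 3 replaces this arithmetic input and allows continuous or singular weight laws.

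For $c'<c$, independent edge deletion realizes $\mathcal T_{c'}$ as the root component of a subgraph of $\mathcal T_c$. Square-summable equilibria restrict to this subtree, so
$$U_o^{(c)}\subseteq U_o^{(c')}.\tag{12}$$
In particular, the mean dimension under $\pi_c$ is nonincreasing in $c$.

**Definition 3.** A mean degree $c$ is *regular* if this mean dimension is left-continuous at $c$.

All but countably many $c$ are regular. By (12), regularity is equivalent to $\pi_{c'}\to\pi_c$ in total variation as $c'\uparrow c$.

Theorem 1 does not yet determine who agrees with whom. It allows an error of $o(n)$ in the nullity, while a single additional equilibrium could separate every pair of agents. The next two lemmas bound the difference space itself.

**Lemma 4.** *Let $np\to c$. For every $\varepsilon>0$ and all sufficiently small $\eta$, every $\eta$-accurate rule satisfies*
$$\liminf_n\mathbb P(W_1+W_2\subseteq\Delta_{12})\ge1-\varepsilon.$$

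*Proof.* Choose $\kappa>0$ with $\mathbb P(\lambda<\kappa)\le\varepsilon/4$. Choose $r$ with $\mathbb E\operatorname{tr}(S^r)_{oo}\le\nu(c)+\eta$. On the finite network, let $Q$ be the orthogonal projection onto $E_W$. Then $Q\preceq S^r$, and (11) gives
$$\mathbb E\operatorname{tr}(S^r-Q)_{11}\le2\eta+o(1).$$

On the tree, $(S^r)_{oo}\succeq\Pi_{oo}$. By local convergence, the inequality $u^\top(S^r)_{11}u\ge\kappa\|u\|^2$ holds for all $u\in W_1$, except with probability at most $\varepsilon/4+\eta+o(1)$. Markov's inequality then gives
$$u^\top Q_{11}u\ge\frac\kappa2\|u\|^2\qquad(u\in W_1),$$
except with probability at most $\varepsilon/4+\eta+4\eta/\kappa+o(1)$. The same holds at agent 2.

Moreover, $\sum_{i,j}\|Q_{ij}\|_F^2=\operatorname{tr}Q\le dn$. Exchangeability gives $\mathbb E\|Q_{12}\|_F^2\le d/(n-1)$.

For small $\eta$ and large $n$, the quadratic form of $Q$ is therefore positive definite on $W_1\oplus W_2$ with probability at least $1-\varepsilon$. In that event, no nonzero vector of $W_1\oplus W_2$ is orthogonal to $E_W$. The map $x\mapsto(x_1,x_2)$ thus sends $E_W$ onto $W_1\oplus W_2$. ∎

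**Lemma 5.** *Let $np\to c$ and $0<c'<c$. If $X,X'$ are independent with law $\pi_{c'}$, then*
$$\limsup_n\mathbb E\dim\Delta_{12}\le\mathbb E\dim(X+X').$$

*Proof.* We reveal the agents one at a time and study the last two. Let $\mathcal G_l$ be the subnetwork induced on $\underline l$, and put $n'=\lfloor c'n/c\rfloor$. Apply an $\eta$-accurate rule $W$ for $\mathcal T_{c'}$ to $\mathcal G_{n'}$. Keep the resulting subspaces fixed as later agents arrive.

For $l\ge n'$, let $F_l$ be the image of the equilibria of $\mathcal G_l$ in $\bigoplus_{k\le n'}\mathbb R^d/W_k$. These spaces decrease with $l$. The kernel of the map onto $F_{n'}$ is $E_W$, so Theorem 1 and (11) give
$$\mathbb E\dim F_{n'}\le(\eta+o(1))n.\tag{13}$$

A *star* is a set $I\subseteq\underline{n'}$ together with subspaces $N_k$ for $k\in I$. Call it *satisfied at stage $l$* if every equilibrium $x$ of $\mathcal G_l$ obeys
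$$\bigcap_{k\in I}(x_k+W_k+N_k)\ne\varnothing.\tag{14}$$
This condition depends on the equilibria only through $F_l$. Once it holds, it continues to hold.

For $l>n'$, the edges from agent $l$ to $\underline{n'}$ and their null spaces form a star $\sigma_l$. These stars are identically distributed, and $\sigma_{l+1}$ is independent of $(\mathcal G_l,W)$. Let $b_l$ be the probability that an independent such star is not satisfied at stage $l$. Then $b_l$ is nonincreasing.

The star $\sigma_{l+1}$ is satisfied at stage $l+1$, because $x_{l+1}$ belongs to the intersection (14). If it was not satisfied at stage $l$, then $F_{l+1}\ne F_l$. Thus $\sum_{l=n'}^{n-2}b_l\le\mathbb E\dim F_{n'}$, and (13) gives
$$b_{n-2}\le\frac{c\eta}{c-c'}+o(1).\tag{15}$$

The stars $\sigma_{n-1}$ and $\sigma_n$ have disjoint index sets w.h.p. Given disjointness and total size $h$, their union has the law of a single star conditioned to have size $h$. The ratio of the probabilities of size $h$ in the two cases tends to $e^{-c'}2^h$. For every fixed $H$, the union is therefore satisfied at stage $n-2$, except with probability at most
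$$2^Hb_{n-2}+\mathbb P(\mathrm{Po}(2c')>H)+o(1).\tag{16}$$

Suppose that it is satisfied. For an equilibrium $x$ of $\mathcal G$, choose a point $v$ in the corresponding intersection (14). For $i\in\{n-1,n\}$, the edge constraints imply
$$x_i-v\in\widehat W_i:=\bigcap_{k\in\mathcal N_i\cap\underline{n'}}(W_k+N_{ik}).$$
Hence $\Delta_{n-1,n}\subseteq\widehat W_{n-1}+\widehat W_n$.

The endpoints of the two stars are chosen independently of $(\mathcal G_{n'},W)$. Local convergence, accuracy of $W$, and (3) show that $(\widehat W_{n-1},\widehat W_n)$ is within $2c'\eta+o(1)$ of $(X,X')$ in total variation. Using (15) and (16), let $n\to\infty$, then $\eta\to0$, and finally $H\to\infty$. Exchangeability gives the assertion for agents 1 and 2. ∎

We can now prove the main result.

**Theorem 2.** *Let $\mu$ be any weight law, and let $np\to c$ with $c$ regular. Let $U,U'$ be independent with law $\pi_c$. Then the following statements hold.*

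*1) The difference space $\Delta_{12}$ converges in total variation to $U+U'$.*

*2) With suprema over all subspaces $\mathbb V\subseteq\mathbb R^d$,*
$$\sup_{\mathbb V}\left|\frac{\Gamma_1(\mathbb V)}n-\mathbb P(U\perp\mathbb V)\right|\to0,\qquad \sup_{\mathbb V}\frac{\Gamma_2(\mathbb V)}n\to0$$
*in probability.*

*Proof.* By regularity, letting $c'\uparrow c$ in Lemma 5 gives
$$\limsup_n\mathbb E\dim\Delta_{12}\le\mathbb E\dim(U+U').$$
For an $\eta$-accurate rule, $(W_1,W_2)$ is within $2\eta+o(1)$ of $(U,U')$ in total variation. Combining the dimension bound with the inclusion in Lemma 4 gives
$$\limsup_n\mathbb P(\Delta_{12}\ne W_1+W_2)\le(d+1)\varepsilon+2d\eta.\tag{17}$$
The right side can be made arbitrarily small. This proves 1).

For 2), let $M_{\mathbb V}$ be the $n\times n$ matrix with entries $\mathbf 1\{\Delta_{ij}\perp\mathbb V\}$. Its nonzero eigenvalues are the cluster sizes. Let $a_{\mathbb V}$ be the vector with entries $\mathbf 1\{W_i\perp\mathbb V\}$. For every $\mathbb V$,
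$$\|M_{\mathbb V}-a_{\mathbb V}a_{\mathbb V}^\top\|_F^2\le b:=\#\{(i,j):\Delta_{ij}\ne W_i+W_j\}.$$
Weyl's eigenvalue inequality gives
$$\bigl|\Gamma_1(\mathbb V)-\|a_{\mathbb V}\|^2\bigr|\le\sqrt b,\qquad\Gamma_2(\mathbb V)\le\sqrt b.$$
By (17), $\limsup_n\mathbb Eb/n^2$ can be made arbitrarily small. Since $\mathbb P(W_o\ne U_o)\le\eta$, it remains to show, for a fixed rule, that
$$\sup_{\mathbb V}\bigl|n^{-1}\|a_{\mathbb V}\|^2-\mathbb P(W_o\perp\mathbb V)\bigr|\to0\tag{18}$$
in probability.

Among any $d+1$ subspaces, one lies in the sum of the others. The sets $\{X:X\perp\mathbb V\}$ therefore form a class of Vapnik–Chervonenkis dimension at most $d$. For such a class, empirical frequencies from $k$ independent samples converge in probability to their means as $k\to\infty$, uniformly over the class and the sampling law [23].

Sample $k$ agents independently and uniformly. Given the network and labels, their subspaces are independent samples from the empirical law of $W_1,\dots,W_n$. Unconditionally, they converge in total variation to $k$ independent copies of $W_o$. Their frequencies thus approximate both terms in (18), uniformly in $\mathbb V$. Letting $n\to\infty$ and then $k\to\infty$ proves (18). ∎

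The subspaces that support a giant cluster have a simple structure.

**Corollary 1.** *There is a nondecreasing family of subspaces $\mathbb V(c)$ such that, at every regular $c$, the limit of $\Gamma_1(\mathbb V)/n$ is positive if and only if $\mathbb V\subseteq\mathbb V(c)$. In particular, new directions acquire giant clusters at no more than $d$ thresholds.*

*Proof.* The intersection $U\cap U'$ has the law of the right side of (3) with $\pi=\pi_c$ and $\xi\sim\mathrm{Po}(2c)$. This law is absolutely continuous with respect to $\pi_c$. Hence the family of subspaces with $\mathbb P(U\perp\mathbb V)>0$ is closed under sums. It is also closed under taking subspaces, so it consists of all subspaces of its largest member $\mathbb V(c)$. Monotonicity follows from (12). ∎

**Example 2.** Let $d=2$, and choose the null space uniformly from distinct lines $N_1,\dots,N_m$, where $m\ge2$. For a solution of (3), put $q_a=\mathbb P(X\subseteq N_a)$. Each term in the intersection (3) is either the plane or one of these lines. The numbers of terms equal to $N_a$ are independent with laws $\mathrm{Po}(cq_a/m)$.

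Permuting the $q_a$ preserves (3), $\Phi_c$, and the mean dimension. By uniqueness in Theorem 1, all $q_a$ have a common value $q$ under $\pi_c$. For symmetric solutions, (3) and (4) become
$$1-q=(m-1)e^{-cq(m-1)/m}-(m-2)e^{-cq},$$
$$\phi_c(q)=me^{-cq(m-1)/m}-(m-2)e^{-cq}-\frac c2(1-q)^2.$$
The first equation says that $\phi_c'(q)=0$. Since $\phi_c'(0)=0$ and $\phi_c'(1)<0$, the selected $q$ is the largest maximizer of $\phi_c$ on $[0,1]$.

At regular $c$, the largest $N_a^\perp$-cluster has limiting fraction $q$. The largest $\mathbb R^2$-cluster has limiting fraction
$$1-me^{-cq(m-1)/m}+(m-1)e^{-cq}.$$

For $m=2$, the null spaces have a common basis, and the transition at $c=2$ is continuous. For $m\ge3$, use the expansion
$$\phi_c(q)-\phi_c(0)=\frac c2\Bigl(\frac cm-1\Bigr)q^2+\frac{c^3(m^2-3m+1)}{6m^2}q^3+O(q^4).$$
The cubic coefficient is positive, so zero is not a global maximizer at $c=m$ or slightly below it. Yet zero is a strict local maximizer, locally uniformly in $c\in(0,m)$. The selected $q$ therefore jumps from zero at some $c^*<m$.

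For $m=3$, numerical evaluation gives $c^*\approx2.893$, where the fully agreeing fraction jumps to about $0.126$. A giant cluster thus appears before any one edge type percolates.

The proof of Theorem 1 also shows that the steady state is approached, on average, in a time independent of $n$.

**Corollary 2.** *Let $np\to c>0$, and let $x(0)$ be standard Gaussian and independent of $\mathcal G$. Then*
$$\lim_{t\to\infty}\limsup_n n^{-1}\mathbb E\|x(t)-x^*\|^2=0.$$

*Proof.* The expected squared error equals $\mathbb E[\operatorname{tr}e^{-2tL}-\dim\mathbf{null}(L)]$. Let $h_\kappa$ count the edges whose weight has a positive eigenvalue below $\kappa$. Replacing those weights by $\kappa P_e$ changes $L$ by rank at most $dh_\kappa$, and gives a matrix dominating $\kappa B^*B$.

For fixed $\kappa,r,\varepsilon$ and large $t$, we have $e^{-2t\kappa s}\le(1-s)^r+\varepsilon$ on $[0,1]$. Eigenvalue interlacing therefore gives
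$$\operatorname{tr}e^{-2tL}\le\operatorname{tr}S^r+\varepsilon dn+dh_\kappa.$$
Take expectations, divide by $n$, and apply local convergence and Theorem 1. Then let $r\to\infty$ and $\varepsilon,\kappa\to0$. ∎

We finally turn to agreement of the whole network. For $\mathbb V\ne\{0\}$ and $A\sim\mu$, define
$$\alpha(\mathbb V)=\inf_{v\notin\mathbb V^\perp}\mathbb P(Av\ne0),\qquad\alpha_0=\alpha(\mathbb R^d).$$
The second estimate below follows the closure argument used for rigidity in [12].

**Lemma 6.** *1) Suppose that each of $m$ possible edges, where $d\le m\le n$, is present independently with probability $q$ and has an independent weight with law $\mu$. The intersection of the null spaces of the present edges fails to be orthogonal to $\mathbb V$ with probability at most*
$$(1+nq)^d\,e^{-q\alpha(\mathbb V)(m-d)}.$$

*2) In $\mathcal G(n,p,\mu)$, one has $\alpha_0(n-1)p\,\mathbb P(\Delta_{12}\ne\{0\})\le2d$.*

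*Proof.* For 1), at most $d$ of the present edges determine the intersection. Fix and reveal a candidate set of such edges, and choose $v\notin\mathbb V^\perp$ in their common null space, if one exists. Every other edge must be absent or annihilate $v$. This has probability at most $e^{-q\alpha(\mathbb V)(m-d)}$. Sum over the candidate sets, using $\sum_{k\le d}\binom mkq^k\le(1+nq)^d$.

For 2), call an edge *essential* if deleting it enlarges the equilibrium space. Each essential edge has a constraint row outside the span of the rows of all other edges. There are therefore at most $dn$ essential edges.

Let $\Delta'_{12}\supseteq\Delta_{12}$ be the difference space with the edge $(1,2)$ omitted. This edge is essential exactly when it is present and $A_{12}\Delta'_{12}\ne\{0\}$. Independence gives
$$\binom n2p\,\alpha_0\,\mathbb P(\Delta'_{12}\ne\{0\})\le dn.\qquad∎$$

**Theorem 3.** *For every weight law $\mu$ and every sequence $p=p(n)$, w.h.p. the following statements are equivalent for all subspaces $\mathbb V$ simultaneously.*

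*1) The network achieves subspace consensus on $\mathbb V$.*

*2) Every agent $i$ satisfies $\mathbb V\subseteq\mathbf{row}(D_i)$.*

*In particular, fix $\mathbb V\ne\{0\}$ and let $p=\gamma\log n/n$. Subspace consensus on $\mathbb V$ holds w.h.p. if $\gamma\alpha(\mathbb V)>1$, and fails w.h.p. if $\gamma\alpha(\mathbb V)<1$.*

*Proof.* Put $K_i=\mathbf{null}(D_i)=\bigcap_{j\in\mathcal N_i}N_{ij}$ and $K=\sum_iK_i$. Moving agent $i$ alone within $K_i$ gives an equilibrium, so 1) always implies 2). For the converse, it suffices to prove that w.h.p.
$$\Delta_{ij}\subseteq K\qquad\text{for all }i,j.\tag{19}$$

The vectors annihilated by $A$ almost surely form a subspace contained in every $K_i$. Passing to its orthogonal complement, we may assume that it is zero. The function $v\mapsto\mathbb P(Av\ne0)$ is then positive and lower semicontinuous on the unit sphere, so $\alpha_0>0$.

If $np\le\frac12\log n$, there is w.h.p. an isolated agent [3], and $K=\mathbb R^d$. Treating subsequences separately, assume that $np\ge\frac12\log n$.

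*Step 1: a large cluster survives the deletion of any agent.* Split the agents into two halves, and first reveal edges with probability $\sqrt{\log n}/n$. By Lemma 6(2), w.h.p. the subnetwork on each half has an $\mathbb R^d$-cluster with at least $n/3$ agents. Call these sets $C^{(1)}$ and $C^{(2)}$. All degrees at this stage are $o(n)$ w.h.p.

The remaining pairs become edges independently with a probability between $p/2$ and $p$. Each agent has at least $n/4$ such pairs into each $C^{(h)}$. Call an agent *attached* if, for each $h$, the null spaces of its new edges into $C^{(h)}$ have zero intersection. By Lemma 6(1), for large $n$ an agent is unattached with probability at most $e^{-\alpha_0np/10}$.

If $np\ge(20/\alpha_0)\log n$, then w.h.p. all agents are attached, and (19) follows. We may thus assume that $np=O(\log n)$. With $\beta=\alpha_0/40$, w.h.p. at most $n^{1-\beta}$ agents are unattached. Also, w.h.p. all degrees are at most a deterministic integer $H=O(\log n)$.

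Let $C_i$ be a largest $\mathbb R^d$-cluster of $\mathcal G-i$, with ties broken by a fixed rule. Using the half that does not contain $i$, we see that w.h.p. the following holds for every $i$:
$$\text{at most }n^{1-\beta}\text{ agents of }\mathcal G-i\text{ lie outside }C_i.\tag{20}$$

*Step 2: edges leaving these clusters can be ignored.* Put
$$\widehat K_i=\bigcap_{j\in\mathcal N_i\cap C_i}N_{ij}.$$
We show that w.h.p. $\widehat K_i\subseteq K$ for every $i$.

In any network, call agent $i$ *exceptional* if
$$K_i\not\subseteq\sum_{k\notin T\cup\{i\}}K_k$$
for some set $T$ of at most $H$ agents. There are at most $d(H+1)$ exceptional agents. To see this, successively remove $H+1$ sets of at most $d$ agents, choosing each set so that its subspaces span those of all agents still present. Any $T$ misses one of these sets, so no remaining agent is exceptional.

Obtain $\mathcal G^{(i)}$ from $\mathcal G$ by deleting the edges from $i$ to agents outside $C_i$. Let $\mathcal F_i$ be the event that (20) holds for $i$ and that $i$ is exceptional in $\mathcal G^{(i)}$. This event is determined by $\mathcal G^{(i)}$.

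The set $C_i$ is independent of the edges at $i$. Given $\mathcal G^{(i)}$, on $\mathcal F_i$ the probability that an edge was deleted is therefore at most $\rho=pn^{1-\beta}$. Consequently,
$$\sum_i\mathbb P(\mathcal F_i,\ \mathcal G\ne\mathcal G^{(i)})\le\frac{\rho}{1-\rho}\sum_i\mathbb P(\mathcal F_i,\ \mathcal G=\mathcal G^{(i)})\le\frac{\rho\,d(H+1)}{1-\rho}\to0.$$

Suppose that (20) holds, $\deg i\le H$, and $\widehat K_i\not\subseteq K$. Then $\mathcal G\ne\mathcal G^{(i)}$. Taking $T$ to be the neighbor set of $i$ in $\mathcal G$ shows that $\mathcal F_i$ occurs. The last display therefore proves the claim.

*Step 3: conclusion.* By (20), the sets $C_i$ intersect pairwise. Every equilibrium $x$ of $\mathcal G$ thus has one common value $v$ on all of them. The edge constraints give $x_i-v\in\widehat K_i\subseteq K$ for every $i$. This proves (19).

For $p=\gamma\log n/n$, Lemma 6(1) and a union bound show that 2) fails with probability at most $n^{1-\gamma\alpha(\mathbb V)+o(1)}$. This tends to zero if $\gamma\alpha(\mathbb V)>1$.

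If $\gamma\alpha(\mathbb V)<1$, choose $v\notin\mathbb V^\perp$ with $\gamma\,\mathbb P(Av\ne0)<1$. The edges with $A_{ij}v\ne0$ form an Erdős–Rényi graph that w.h.p. has an isolated node $i$. Then $v\in K_i$, so 2) fails. ∎

## V. Concluding Remarks

For any fixed law of the matrix weights, subspace consensus on an Erdős–Rényi network develops on two scales. At regular constant mean degrees, the solution of (3) selected by (4) determines the difference space of a typical pair and the giant cluster for every subspace. At logarithmic mean degree, the remaining obstructions are w.h.p. those visible at single agents.

At a non-regular mean degree, Theorem 1 and the bounds of Lemmas 4 and 5 still hold, but we do not determine the limiting cluster sizes. The width of the transition window and rates of convergence in $n$ also remain open.
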